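# Cut-Free Tableaux for Lewis's Logic of Counterfactuals VC, and How Far from Analytic They Must Be

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zach's tableaux for Lewis's **VC** use cuts on arbitrary formulas. We give finite cut-free calculi for **V**, **VW**, **VC** and **VCS** in the same language, in which the only non-subformulas needed are disjunctions of two antecedents. This is optimal: no finite set of sound rules in that language is analytically complete for any of these logics. For Burgess's logic and Pollock's **SS**, no bound on the number of combined subformulas suffices. We also characterize the logics with non-iterative axioms that have finite calculi of this kind with analytic cut.

## 1 Introduction

Priest (2008) gave a tableau calculus for a basic conditional logic. Its branches record only two kinds of information: that a formula is true at a world, and that one world is $\varphi$-accessible from another. Zach (2018) extended it to the logic **CK** of Chellas (1975) and, using the semantics of Segerberg (1989), to the logics **VC** and **VCS** of Lewis (1973). His completeness proof simulates axiomatic derivations and so needs cuts on arbitrary formulas. He left open whether cut can be avoided, and suggested that his approach might lead to analytic calculi for many conditional logics.

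We determine how far this can be carried. Taken literally, the question about cut in **VC** has a trivial answer, since Zach's other non-analytic rule simulates cut (Proposition 5). What matters is which formulas a proof has to mention. Our results concern calculi in Priest's language whose rules are sound model by model.

1. **V**, **VW**, **VC** and **VCS** have finite cut-free calculi with terminating proof search. Only subformulas and their negations are asserted at worlds, and accessibility is indexed by disjunctions of at most two antecedents (Theorem 7). Zach's own calculi remain complete under a similar restriction (Corollary 8).
2. None of these logics has a finite analytic calculus, even with analytic cut (Corollary 12). In particular, Zach's calculus is incomplete if his two non-analytic rules are replaced by their analytic versions (Proposition 13).
3. For the logics of Burgess (1981) and Pollock (1976), any finite calculus must combine, in the worst case, a number of subformulas linear in the size of the input (Theorem 14).
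4. A consistent logic with non-iterative axioms has a finite calculus with analytic cut exactly when the extendability of partial selection functions can be tested on boundedly many sets at a time (Theorem 17).

Cut-free calculi for these logics are known in other formats. For **CK** and several weak extensions, see Olivetti, Pozzato and Schwind (2007) and Pattinson and Schröder (2011). The systems of de Swart (1983) and Gent (1992) treat **VC**. Negri and Sbardolini (2016), Weiss (2019), and Girlando, Negri and Olivetti (2020) give labelled calculi with additional syntax for similarity or neighbourhoods. Girlando et al. (2016) use blocks that stand for disjunctions of unbounded length. Schröder, Pattinson and Hausmann (2010) treat Burgess's logic with rules involving unboundedly many conditionals. Our lower bounds explain why such devices appear. We know of no earlier lower bounds of this kind for these logics.

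Several ingredients are borrowed. Comparing propositions by means of disjunctive antecedents is Lewis's idea. The countermodel in Theorem 7 follows the revealed preference construction of Richter (1966). Theorem 11 uses the Loop principle of Kraus, Lehmann and Magidor (1990). Theorem 14 is inspired by ordering principles on sparse graphs in proof complexity (Segerlind, Buss and Impagliazzo 2004) and by the havens of Seymour and Thomas (1993). The passage to finite models in Section 6 is in the spirit of Lewis (1974). The problem of extending partial choice functions is studied by Cantone, Giarlotta and Watson (2017).

## 2 Syntax and Semantics

Formulas are built from variables and $\bot$ by $\neg,\land,\lor,\supset$ and the conditional $[\varphi]\psi$, whose *antecedent* is $\varphi$. We write $\top$ for $\neg\bot$.

**Definition 1.** A *Segerberg model* $M=\langle U,P,R,V\rangle$ has a nonempty set $U$ of worlds, a Boolean algebra $P$ of subsets of $U$, a relation $R_S$ on $U$ for each $S\in P$, and a valuation $V$ with values in $P$. With $R_S[x]=\{y\mid xR_Sy\}$, we require $\{x\mid R_S[x]\subseteq T\}\in P$ for $S,T\in P$. The model is *full* if $P=\wp(U)$.

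The set $[\![\varphi]\!]$ of worlds at which $\varphi$ is true is defined classically for the Boolean connectives. The formula $[\varphi]\psi$ is true at $x$ iff $R_{[\![\varphi]\!]}[x]\subseteq[\![\psi]\!]$.

We use the following conditions, for all $x\in U$ and $S,T\in P$.

| | Condition |
|---|---|
| (1) | $R_S[x]\subseteq S$ |
| (2) | $R_S[x]\cap T\neq\emptyset\Rightarrow R_T[x]\neq\emptyset$ |
| (3) | $R_U[x]\subseteq\{x\}$ |
| (4) | $x\in R_U[x]$ |
| (5) | $R_S[x]\cap T\subseteq R_{S\cap T}[x]$ |
| (6) | $R_S[x]\cap T\neq\emptyset\Rightarrow R_{S\cap T}[x]\subseteq R_S[x]\cap T$ |
| (7) | $R_S[x]$ has at most one element |
| (8) | $R_S[x]\subseteq T\Rightarrow R_{S\cap T}[x]\subseteq R_S[x]$ |

*Table 1: Conditions on models*

**V**-models satisfy (1), (2), (5) and (6). We obtain **VW**-, **VC**- and **VCS**-models by adding (4), (3) and (7) in succession. Models for Burgess's logic satisfy (1), (2), (5) and (8), and **SS**-models satisfy (3) and (4) as well. Every **V**-model satisfies (8): use (6) if $R_S[x]\neq\emptyset$, and (1) and (2) otherwise.

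Each of these classes is first-order definable, with one sort for worlds and one for propositions. Satisfiability in each of them is therefore compact.

A finite full model is *ordered* if for each $x$ there is a strict partial order on a set $W_x\subseteq U$ such that $R_S[x]$ is always the set of minimal elements of $S\cap W_x$. Ordered models satisfy (1), (2), (5) and (8). They satisfy (6) if the orders are given by numerical ranks, and (7) if the orders are linear. They satisfy (4) if each $x$ is minimal in $W_x$, and (3) if no other world is.

**Definition 2.** *Prefixed formulas* have the form $i:\varphi$ or $i\,\varphi\,j$, where the *indices* $i,j$ are positive integers. The second form is *relational*, and $\varphi$ is its *label*.

A *rule* consists of finitely many premises and finitely many *alternatives*. Each premise is a prefixed formula, and each alternative is a finite list of them. Indices not occurring in the premises may be marked as *new*. An *instance* substitutes formulas for variables, distinct indices not on the branch for the new indices, and indices on the branch for the others. Applying it to a branch containing its premises splits the branch into one branch for each alternative. A *calculus* is a set of rules.

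A tableau for $\Delta$ starts from assumptions $1:\theta$ with $\theta\in\Delta$. It is *closed* if every branch contains some $i:\bot$ or some pair $i:\varphi$, $i:\neg\varphi$.

**Definition 3.** An assignment of worlds to indices satisfies $i:\varphi$ if $\varphi$ is true at the world assigned to $i$. It satisfies $i\,\varphi\,j$ if the worlds assigned to $i$ and $j$ are related by $R_{[\![\varphi]\!]}$.

An instance is *correct* in $M$ if every assignment to its old indices that satisfies the premises extends to one that satisfies an alternative. A rule is *sound* for a class of models if all its instances are correct in every model of the class.

If $\Delta$ is true at a world of $M$ and all instances used in a tableau for $\Delta$ are correct in $M$, then some branch is satisfied in $M$. Such a tableau is not closed.

Let $\mathrm{Sub}$ be the set of subformulas of $\Delta\cup\{\top\}$. A *signed subformula* is a member of $\mathrm{Sub}$ or the negation of one. Let $\mathrm{Ant}$ consist of $\top$ and the antecedents of conditionals in $\mathrm{Sub}$.

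**Definition 4.** A tableau for $\Delta$ is *analytic* if $\varphi$ is a signed subformula whenever $i:\varphi$ occurs in it, and all its labels are in $\mathrm{Ant}$.

The *antecedents* of a rule or tableau are its labels together with the antecedents of all conditionals occurring anywhere in it. The *rank* of a rule is the number of its antecedents.

A formula is *$w$-simple* if it is a conjunction of one or more formulas $\chi(\theta_1,\dots,\theta_w)$, where $\chi$ is any formula in at most $w$ variables and $\theta_1,\dots,\theta_w\in\mathrm{Sub}$. A tableau has *width* $w$ if all its antecedents are $w$-simple.

Every finite calculus has bounded rank, and every analytic tableau has width 1. Width 1 also permits arbitrary conjunctions of signed subformulas as labels.

## 3 Tableaux for V, VW, VC and VCS

We separate alternatives by vertical bars. Priest's calculus consists of the usual propositional rules, applied at a fixed index, and

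$$\frac{i:[\varphi]\theta\quad i\,\varphi\,j}{j:\theta}\,\Box\qquad\qquad\frac{i:\neg[\varphi]\theta}{i\,\varphi\,j,\ j:\neg\theta}\,\neg\Box\quad(j\text{ new}).$$

Zach's calculus for **VC** adds the rules of Table 2. For **VCS** he also adds cem, which infers $k:\psi$ from $i\,\varphi\,j$, $i\,\varphi\,k$ and $j:\psi$.

$$\frac{i\,\varphi\,j}{j:\varphi}\,\mathrm{R1}\qquad\frac{j:\psi\quad i\,\varphi\,j}{i\,\psi\,k}\,\mathrm{R2}\qquad\frac{i:\varphi\quad j:\neg\varphi\quad i\,\top\,j}{j:\varphi}\,\mathrm{R3}\qquad\frac{}{i\,\top\,i}\,\mathrm{R4}$$

$$\frac{j:\psi\quad i\,\varphi\,j}{i\,(\varphi\land\psi)\,j}\,\mathrm{R5}\qquad\frac{j:\psi\quad i\,\varphi\,j\quad i\,(\varphi\land\psi)\,k}{k:\psi,\ i\,\varphi\,k}\,\mathrm{R6}$$

$$\frac{}{i:\varphi\mid i:\neg\varphi}\,\mathrm{cut}\qquad\frac{i\,\varphi\,j}{k:\neg\varphi,\ k:\psi\ \mid\ k:\varphi,\ k:\neg\psi\ \mid\ i\,\psi\,j}\,\mathrm{ea}$$

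*Table 2: Zach's rules. In R2 and ea, $k$ is new.*

**Proposition 5.** *Cut is derivable from ea, R1, R4 and the propositional rules.*

*Proof.* Obtain $i\,\top\,i$ by R4, and apply ea with $\psi=\theta\lor\neg\theta$. The first two alternatives close propositionally. On the third, R1 gives $i:\theta\lor\neg\theta$, and the rule for $\lor$ completes the cut. ∎

So we dispense with both cut and ea, and use the rules of Table 3.

$$\frac{i:[\psi]\theta\quad i\,\varphi\,j}{j:\neg\psi\mid i\,\psi\,k}\,\mathrm{ex}\qquad\frac{i:[\psi]\theta\quad i\,(\varphi\lor\psi)\,j}{j:\neg\psi\mid j:\theta}\,\Box_\lor$$

$$\frac{i\,\varphi\,j\quad i\,\psi\,k}{k:\neg\varphi\mid i\,(\varphi\lor\psi)\,j}\,\mathrm{cmp}\qquad\frac{i\,\varphi\,j\quad i\,(\varphi\lor\chi)\,j\quad i\,\psi\,k}{k:\neg\chi\mid i\,(\varphi\lor\psi)\,j}\,\mathrm{tr}$$

$$\frac{i\,(\varphi\lor\top)\,j\quad j:\theta}{i:\theta}\,\mathrm{cen}\qquad\frac{i\,(\varphi\lor\psi)\,j\quad i\,(\psi\lor\varphi)\,k\quad j:\theta}{k:\theta}\,\mathrm{st}$$

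*Table 3: The new rules. In ex, $k$ is new.*

The calculus $T_{\mathbf V}$ consists of the propositional rules, $\neg\Box$, R1, ex, $\Box_\lor$, cmp and tr. Adding R4 gives $T_{\mathbf{VW}}$. Adding cen to $T_{\mathbf{VW}}$ gives $T_{\mathbf{VC}}$, and adding st instead gives $T_{\mathbf{VCS}}$. For the rest of this section, $L$ is one of these four logics.

**Theorem 6.** *$T_L$ is sound for $L$-models.*

*Proof.* Fix a world $x$ of a **V**-model and write $f(S)=R_S[x]$. We need two facts.

(a) *If $y\in f(S)\cap T$ and $f(T)\cap S\neq\emptyset$, then $y\in f(T)$.* Indeed, $y\in f(S\cap T)$ by (5), and $f(S\cap T)\subseteq f(T)$ by (6).

(b) *If $y\in f(S)\cap f(A)$ and $z\in f(T)\cap A$, then $y\in f(S\cup T)$.* By (1) and (2) there is $u\in f(S\cup T)$, and $u\in S\cup T$. If $u\in S$, apply (a). If $u\in T$, then (a) gives $z\in f(S\cup T)$. So $f(S\cup T)$ meets $A$, and (a) applied to $y\in f(A)\cap(S\cup T)$ gives the claim.

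Fact (b) yields cmp with $A=[\![\varphi]\!]$, and tr with $A=[\![\varphi\lor\chi]\!]$. The rules R1, ex, $\Box_\lor$, R4, cen and st follow from (1), (2), (5), (4), (3) and (7), respectively. The remaining rules are sound in all models. ∎

**Theorem 7.** *If $\Delta$ is not satisfiable in an $L$-model, it has a closed $T_L$-tableau in which*

1. *$\varphi$ is a signed subformula whenever $i:\varphi$ occurs, and*
2. *every label is a member of $\mathrm{Ant}$ or a disjunction of two members.*

*For finite $\Delta$, a terminating search produces either such a tableau or an ordered $L$-model satisfying $\Delta$.*

*Proof.* By compactness we may assume that $\Delta$ is finite.

*The search.* We choose each new index larger than all earlier ones. If $j$ is introduced by $\neg\Box$ or ex in the formula $i\,\varphi\,j$, call $j$ a *child* of $i$ and put $a_i(j)=\varphi$. Let $N_i$ be the set of children of $i$. If R4 is available, also put $i$ into $N_i$, with $a_i(i)=\top$. We omit the subscript of $a_i$ when $i$ is clear.

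For $j,k\in N_i$, write $j\trianglelefteq k$ if $i\,(a(j)\lor a(k))\,j$ is on the branch. Call a branch *complete* if the following hold for all its indices $i$ and all $j,k,l\in N_i$. Here a prefixed formula stands for the statement that it is on the branch.

- **C1.** Every propositional rule whose premise is on the branch has an alternative on the branch.
- **C2.** If $i:\neg[\varphi]\theta$, then some child $m$ of $i$ has $a(m)=\varphi$ and $m:\neg\theta$.
- **C3.** $i\,a(j)\,j$ and $j:a(j)$.
- **C4.** If $i:[\psi]\theta$, then $j:\neg\psi$, or $a(m)=\psi$ for some $m\in N_i$.
- **C5.** $k:\neg a(j)$ or $j\trianglelefteq k$.
- **C6.** If $j\trianglelefteq k$, then $l:\neg a(k)$ or $j\trianglelefteq l$.
- **C7.** If $i:[a(k)]\theta$ and $j\trianglelefteq k$, then $j:\neg a(k)$ or $j:\theta$.
- **C8** (**VC** only). If $j\trianglelefteq i$ and $j:\theta$, then $i:\theta$.
- **C9** (**VCS** only). If $j\trianglelefteq k\trianglelefteq j$, $k<j$ and $j:\theta$, then $k:\theta$.

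On an open incomplete branch, repair the first condition that fails. C1 is repaired by a propositional rule, C2 by $\neg\Box$, and C3 by R4 or R1. C4–C9 are repaired by ex, cmp, tr, $\Box_\lor$, cen and st, respectively. Each step adds a new prefixed formula to every resulting branch and respects restrictions 1 and 2.

*Termination.* Let $d$ be the greatest nesting depth of conditionals in $\Delta$. The *level* of an index is its distance from 1 in the tree of children. We claim that at an index of level $\ell$, all asserted formulas, and the label with which the index was introduced, have depth at most $d-\ell$.

For C1–C7 this is preserved because the antecedent and consequent of a conditional have smaller depth than the conditional. C8 and C9 copy formulas only from a child to its parent or to a sibling, so they preserve it too.

Thus all levels are at most $d$. An index has at most $|\mathrm{Sub}|$ children due to C2, and at most $|\mathrm{Ant}|$ due to C4. So the number of prefixed formulas on a branch is bounded, and the search terminates.

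*The model.* Suppose the search ends with a complete open branch $\Gamma$. Let $U$ be its set of indices, and let $V(p)=\{i\mid i:p\in\Gamma\}$.

Fix $i$. For $j,k\in N_i$, write $j\to k$ if $k:\neg a(j)\notin\Gamma$. This relation is reflexive, by C3 and openness. Let $\preceq$ be its transitive closure. Induction on the length of a $\to$-path, using C5 for the first step and C6 for later ones, shows that

$$j\preceq k\ \text{ implies }\ j\trianglelefteq k.\tag{$*$}$$

List the equivalence classes of $\preceq$ in a linear order extending their induced partial order. This gives ranks $\rho(j)$ such that $j\preceq k$ implies $\rho(j)\le\rho(k)$, and $\rho(j)=\rho(k)$ iff $j\preceq k\preceq j$. If R4 is available, then $i\to k$ for all $k\in N_i$, since $k:\neg\top$ would close the branch. In that case $i$ has least rank.

For $j\in N_i$, define $j^*$ as follows.

- For **V** and **VW**, let $j^*=j$.
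- For **VC**, let $j^*=i$ if $\rho(j)=\rho(i)$, and $j^*=j$ otherwise.
- For **VCS**, let $j^*$ be the least index in $N_i$ with the same rank as $j$.

Then $\rho(j^*)=\rho(j)$. By $(*)$, C8 and C9, if $j:\theta\in\Gamma$ then $j^*:\theta\in\Gamma$. Let $W_i=\{j^*\mid j\in N_i\}$, ordered by rank. Since $i$ is smaller than its children, $i^*=i$ whenever $i\in N_i$. The resulting ordered model is therefore an $L$-model.

*Truth.* We show by induction on $\chi\in\mathrm{Sub}$ that $\chi$ is true at $i$ if $i:\chi\in\Gamma$, and false at $i$ if $i:\neg\chi\in\Gamma$. The atomic and Boolean cases follow from openness and C1.

Suppose $i:\neg[\varphi]\theta\in\Gamma$. By C2 and C3 there is $j\in N_i$ with $a(j)=\varphi$ such that $\varphi$ is true and $\theta$ is false at $j^*$. If $k\in W_i$ and $\rho(k)<\rho(j)$, then $j\to k$ fails. So $k:\neg\varphi\in\Gamma$, and $\varphi$ is false at $k$. Thus $j^*\in R_{[\![\varphi]\!]}[i]$, and $[\varphi]\theta$ is false at $i$.

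Suppose $i:[\psi]\theta\in\Gamma$, and let $j\in R_{[\![\psi]\!]}[i]$. Since $\psi$ is true at $j$, we have $j:\neg\psi\notin\Gamma$. By C4 there is $k\in N_i$ with $a(k)=\psi$. Then $k\to j$, so $\rho(k)\le\rho(j)$. By C3, $\psi$ is true at $k^*$, so the minimality of $j$ gives $\rho(j)\le\rho(k)$. Hence $j\preceq k$, and $j\trianglelefteq k$ by $(*)$. Now C7 gives $j:\theta\in\Gamma$, so $\theta$ is true at $j$.

It follows that $\Delta$ is true at 1. ∎

**Corollary 8.** *Zach's calculi for **VC** and **VCS** remain complete when cut is restricted to signed subformulas and disjunctions of two members of $\mathrm{Ant}$, and ea is used only to pass from $i\,(\alpha\land\beta)\,j$ to $i\,(\beta\land\alpha)\,j$.*

*Proof.* The Appendix derives the rule applications used in Theorem 7 under these restrictions. ∎

## 4 Obstacles to Analytic Tableaux for VC

The tableaux of Theorem 7 have width 2. To show that width 1 is impossible, we use the fact that a rule of small rank inspects only a few of the relations $R_S$.

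**Lemma 9.** *Let $M$ be a full model, $\mathcal F$ a set of its propositions, and $\mathcal K$ a class of models. Suppose that for any $r$ or fewer members of $\mathcal F$ there is an $R'$ that agrees with $R$ on them, such that $\langle U,\wp(U),R',V'\rangle\in\mathcal K$ for every valuation $V'$. Consider a rule of rank at most $r$ that is sound for $\mathcal K$. Then every instance of it whose antecedents denote members of $\mathcal F$ is correct in $M$.*

*Proof.* Let $\sigma$ be the substitution that gives the instance. Choose $R'$ for the sets $[\![\sigma\alpha]\!]^M$, where $\alpha$ ranges over the antecedents of the rule. Put $V'(p)=[\![\sigma p]\!]^M$, and call the resulting model $M'$.

By induction, $[\![\chi]\!]^{M'}=[\![\sigma\chi]\!]^M$ for every subformula $\chi$ of a formula in the rule. Each label $\alpha$ of the rule also determines the same relation in $M'$ as $\sigma\alpha$ does in $M$. The rule itself is correct in $M'$, so its instance is correct in $M$. ∎

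Both lower bounds use models of the following shape. Let $X$ be finite, let $U=X\cup\{o,z\}$ with two additional worlds, and fix a valuation. For $g\colon\wp(X)\to\wp(X)$, define a full model $M(g)$ by $R_S[y]=S\cap\{y\}$ for $y\ne o$, and

$$R_S[o]=\begin{cases}\{o\}&\text{if }o\in S,\\ \{z\}&\text{if }z\in S\text{ and }o\notin S,\\ g(S)&\text{if }S\subseteq X.\end{cases}$$

At every world other than $o$, the conditional behaves as material implication. The *support* of a formula is the set of $y\in X$ at which its truth value differs from its value at $z$.

**Lemma 10.**

(a) *If $\alpha$ is $w$-simple and $[\![\alpha]\!]\subseteq X$, then $[\![\alpha]\!]$ is covered by the supports of $w$ members of $\mathrm{Sub}$.*

(b) *Suppose that for any $r$ or fewer sets $[\![\alpha]\!]$ as in (a), there is a strict partial order on $X$ such that $g$ sends each of them to its set of minimal elements. Consider a rule of rank at most $r$ that is sound for ordered **SS**-models. Then every instance of it with $w$-simple antecedents is correct in $M(g)$. If the orders can be chosen linear, soundness for ordered **VCS**-models suffices.*

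*Proof.* (a) Some conjunct $\chi(\theta_1,\dots,\theta_w)$ of $\alpha$ is false at $z$, and it is true throughout $[\![\alpha]\!]$. Away from $o$, its value is a fixed truth function of the values of $\theta_1,\dots,\theta_w$. So at each point of $[\![\alpha]\!]$, some $\theta_t$ has a different value than at $z$.

(b) Order $W_o=U$ by placing $o$ first, then $z$, and then $X$ in the given order. Put $W_y=\{y\}$ for $y\neq o$. Apply Lemma 9, with $\mathcal F$ the set of extensions of $w$-simple formulas. ∎

For $n\geq3$, with subscripts taken modulo $n$, let

$$\Delta_n=\{[p_t]p_{t+1}\mid t\in\mathbb Z_n\}\cup\{\neg[p_1]p_0\}.$$

**Theorem 11.** *$\Delta_n$ is not satisfiable in any model with (1), (5) and (8). However, it has no closed tableau of width 1 whose rules have rank less than $n$ and are sound for ordered **VCS**-models.*

*Proof.* Suppose $\Delta_n$ is true at $x$. Put $f(S)=R_S[x]$, $A_t=[\![p_t]\!]$ and $A=\bigcup_tA_t$. By (5), $f(A)\cap A_t\subseteq f(A_t)\subseteq A_{t+1}$. By (1), each member of $f(A)$ lies in some $A_t$, and hence in all of them. Now (8) gives $f(A_1)\subseteq f(A)\subseteq A_0$, which contradicts $\neg[p_1]p_0$.

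For the second claim, take $X=\mathbb Z_n$ and $V(p_t)=\{t,t+1\}$. Let $g(\{t,t+1\})=\{t+1\}$, and let $g(S)=S$ for all other $S$. Then $\Delta_n$ is true at $o$ in $M(g)$.

The support of each member of $\mathrm{Sub}$ is contained in one of the $n$ pairs $\{t,t+1\}$. So for $w=1$, each set in Lemma 10(a) is empty, a singleton, or one of these pairs. Any collection of fewer than $n$ such sets omits some pair $\{u,u+1\}$.

Order $X$ linearly as $u,u-1,\dots,u-n+1$. In this order $t+1$ precedes $t$ for every $t\ne u$, so taking minima agrees with $g$ on the given sets. By Lemma 10(b), every step of the tableau is correct in $M(g)$. The tableau is therefore not closed. ∎

**Corollary 12.** *None of **V**, **VW**, **VC** and **VCS** has a sound calculus of bounded rank in which every finite unsatisfiable set has a closed tableau of width 1. In particular, none has a finite sound calculus whose analytic tableaux are complete, whether or not it contains cut.*

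Zach proposed the following analytic replacement for ea, where $k$ is new:

$$\frac{i:[\psi]\theta\quad i\,\varphi\,j}{k:\neg\varphi,\ k:\psi\ \mid\ k:\varphi,\ k:\neg\psi\ \mid\ j:\theta}\,\mathrm{ea}'$$

Together with R2 and R5, this rule can turn negated conjunctions into labels. So Theorem 11 does not apply to it directly, but the same model does.

**Proposition 13.** *In Zach's calculus for **VC** or **VCS**, replace ea by ea′ and restrict cut to signed subformulas. The resulting calculus does not prove the valid entailment*

$$[p_0]p_1,\ [p_1]p_2,\ [p_2]p_0\ \vDash\ [p_1]p_0.$$

*Proof.* Use $\Delta_3$ and the model $M(g)$ of Theorem 11. Call an index *linked* if relational formulas on the branch connect it with 1, counting 1 itself as linked. The new index of ea′ is not linked, and no rule links an existing unlinked index.

Inspection of the rules shows that every formula and label at a linked index is a conjunction of one or more formulas $\neg\cdots\neg\theta$, with $\theta\in\mathrm{Sub}$ and zero or more negations.

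We show that some branch is always satisfied by an assignment that sends no unlinked index to $o$. The worlds other than $o$ form a **VCS**-model with the same truth values as in $M(g)$. This takes care of steps at unlinked indices. At linked indices, every rule other than ea′ has rank at most 2 and is applied with 1-simple antecedents. These steps are correct by the proof of Theorem 11.

It remains to consider ea′ at linked indices. Here $\psi=p_t$ for some $t$. If $[\![\varphi]\!]=[\![p_t]\!]$, the third alternative is satisfied. If the two sets differ at a world other than $o$, assign that world to $k$.

The only other possibility is $[\![\varphi]\!]=\{o,t,t+1\}$. Then some conjunct of $\varphi$ is false at $z$ and true at $o$, $t$ and $t+1$. But a conjunct false at $z$ is equivalent to $\bot$, to some $p_u$, or to the negation of a conditional in $\mathrm{Sub}$. The first two are false at $o$, and the last is true at only one point of $X$. So this case cannot occur. ∎

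## 5 The System SS

If (6) is weakened to (8), no fixed width suffices.

**Theorem 14.** *There is a constant $c>0$ such that, for arbitrarily large $n$, there is a set $\Sigma_n$ of $n+1$ formulas of bounded size with the following properties.*

1. *$\Sigma_n$ is not satisfiable in any model with (1), (2) and (5).*
2. *Let $r,w\ge1$. If $\Sigma_n$ has a closed tableau of width $w$ whose rules have rank at most $r$ and are sound for ordered **SS**-models, then $rw\ge cn$.*

*In particular, no sound calculus of bounded rank is complete at a fixed width for **SS**, for Burgess's logic, or for the logic of conditions (1)–(5).*

*Proof.* We use the existence of cubic expanders (Bollobás 1988): there are $h>0$ and arbitrarily large 3-regular graphs in which every set $Y$ of at most half the vertices has at least $h|Y|$ edges leaving it. Let $G$ be such a graph, with $n$ vertices. It is connected.

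Put $\varepsilon=h/(3+h)$. If every component of $G-T$ has at most $n/2$ vertices, counting the edges that leave these components gives $h(n-|T|)\le3|T|$. So whenever $|T|<\varepsilon n$, the graph $G-T$ has a component $K(T)$ with more than $n/2$ vertices.

Take a variable $p_v$ for each vertex $v$. Let $\nu_v$ be the disjunction of $p_v$ and the three $p_u$ with $u$ adjacent to $v$. Fix a vertex $v_0$, and let

$$\Sigma_n=\{[\nu_v]\neg p_v\mid v\in G\}\cup\{\neg[p_{v_0}]\bot\}.$$

*Claim 1.* Suppose $\Sigma_n$ is true at $x$, and let $A=\bigcup_v[\![p_v]\!]$. By the last formula, (1) and (2), there is $y\in R_A[x]$. By (1), some $p_v$ is true at $y$. By (5), $y\in R_{[\![\nu_v]\!]}[x]$. This contradicts $[\nu_v]\neg p_v$.

*Claim 2.* Put $c=\varepsilon/4$, and suppose $4rw<\varepsilon n$. Let $X$ be the set of pairs $(v,D)$ such that $D$ is a connected set of more than $n/2$ vertices, $v\notin D$, and $v$ has a neighbour in $D$. Make $p_v$ true exactly at the pairs with first coordinate $v$.

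For a set $B$ of vertices, let $\hat B=\{(v,D)\in X\mid v\in B\}$, and define

$$g(\hat B)=\{(v,D)\in\hat B\mid D\cap B=\emptyset\}.$$

On other sets $g$ is arbitrary. In $M(g)$, each $[\nu_v]\neg p_v$ is true at $o$, because $D$ contains a neighbour of $v$ whenever $(v,D)\in X$. The formula $\neg[p_{v_0}]\bot$ is also true at $o$, as witnessed by $(v_0,K(\{v_0\}))$.

Truth at $(v,D)$ depends only on $v$, and each member of $\mathrm{Sub}$ contains at most four variables. So each set in Lemma 10(a) is of the form $\hat B$ with $|B|\le4w$. Given at most $r$ such sets, let $T$ be the union of the corresponding sets $B$. Then $|T|<\varepsilon n$. Define

$$(u,D')<(v,D)\quad\text{iff}\quad u\in D\cap T\ \text{ and }\ D'\cap T\subseteq D.$$

This relation is transitive, and it is irreflexive since $v\notin D$. We show that for every $B\subseteq T$, the minimal elements of $\hat B$ are exactly the members of $g(\hat B)$.

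If $(v,D)\in\hat B$ and $D\cap B=\emptyset$, then nothing in $\hat B$ is below $(v,D)$. Suppose instead that $u\in D\cap B$. The connected sets $D$ and $K(T)$ each have more than $n/2$ vertices, so their union is connected. Also $u\notin K(T)$, since $u\in T$.

Let $D'$ be the component of $(D\cup K(T))\setminus\{u\}$ that contains $K(T)$. Then $u$ has a neighbour in $D'$, so $(u,D')\in\hat B$. Since $K(T)$ avoids $T$, we have $D'\cap T\subseteq D$. Thus $(u,D')<(v,D)$.

By Lemma 10(b), every step of a tableau as in Claim 2 is correct in $M(g)$. Such a tableau is not closed. ∎

Theorems 11 and 14 also hold for single formulas. Add a variable $q$ that is true only at $o$, and replace the set by the left-nested conjunction of $q$ and its members. All the new subformulas have empty support.

The two theorems also apply to unlabelled sequent calculi with finitely many rule schemata and arbitrary side formulas, provided each rule preserves truth at all worlds of each model. Read upwards, with a new index for each premise, such a schema is a family of sound tableau rules of bounded rank.

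The linear bound in Theorem 14 has the right order of growth. Consider the propositional rules together with the following, where $j$ is new in $\neg\Box_c$ and $k$ is new in down:

$$\frac{i:[\psi]\theta}{i:\neg\psi\mid i:\theta}\,\mathrm{mp}\qquad\frac{i:\neg[\varphi]\theta}{i:\varphi,\ i:\neg\theta\ \mid\ i:\neg\varphi,\ i\,\varphi\,j,\ j:\varphi,\ j:\neg\theta}\,\neg\Box_c$$

$$\frac{i:[\psi]\theta\quad i\,\alpha\,j}{j:\neg\psi\ \mid\ j:\theta\ \mid\ i\,(\alpha\lor\psi)\,k,\ k:\neg\alpha,\ k:\psi,\ k:\theta}\,\mathrm{down}$$

The descending chains built by the last rule resemble those in the small models of Friedman and Halpern (1994).

**Proposition 15.** *This calculus is sound for **SS**-models. Every finite set not satisfiable in an **SS**-model has a closed tableau of width $|\mathrm{Ant}|$.*

*Proof.* Write $f(S)=R_S[x]$. By (3), (4), (5) and (8), $f(S)=\{x\}$ whenever $x\in S$. Together with (1), this justifies mp and $\neg\Box_c$.

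For down, let $A=[\![\alpha]\!]$ and $T=[\![\psi]\!]$. If the first two alternatives fail, there is $y\in(f(A)\cap T)\setminus f(T)$. If $f(A\cup T)\subseteq A$, then (8) would give $y\in f(A\cup T)$, and (5) would give $y\in f(T)$. So there is a world in $f(A\cup T)\setminus A$. By (1) and (5) it belongs to $T$ and to $f(T)$, and hence satisfies the third alternative.

For completeness, apply each rule once to each choice of premises, giving priority to the propositional rules. Apply down only if neither $j:\neg\psi$ nor $j:\theta$ is present. Say that $k$ is *below* $j$ if it arises from $j$ by one or more applications of down.

If $i\,\alpha\,j$ is on the branch and $k$ is below $j$, the propositional rules give $k:\neg\alpha$. If $j$ was introduced by down using $i:[\psi]\theta$, then $j:\theta$ is on the branch, and $k:\neg\psi$ is on the branch for every $k$ below $j$. So no conditional is used twice along a chain. Each index thus has boundedly many children, and depth decreases with level as in Theorem 7. The search terminates, and all labels are disjunctions of members of $\mathrm{Ant}$.

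Given a finished open branch, read off the valuation as before. Let $W_i$ consist of $i$ and its children, ordered by "below", with $i$ added as least element. This defines an ordered **SS**-model.

We verify the conditional cases of the truth claim of Theorem 7. For $i:\neg[\varphi]\theta$, the witness supplied by $\neg\Box_c$ is a minimal $\varphi$-world of $W_i$. For $i:[\psi]\theta$, let $j$ be a minimal $\psi$-world of $W_i$. If $j=i$, then mp gives $j:\theta$. Otherwise, the first alternative of down is excluded by the truth of $\psi$ at $j$, and the third by minimality. So again $j:\theta$ is on the branch. ∎

## 6 Flat Logics with Analytic Tableaux

A formula is *flat*, or non-iterative, if no conditional in it occurs inside another. Let $L$ now be any set of flat axioms.

An *$L$-selection at $x$ on $X$*, where $x\in X$, is a function $f\colon\wp(X)\to\wp(X)$ such that every axiom is true at $x$, under every valuation in $X$, when $R_S[x]=f(S)$. In this section an *$L$-model* is a full model in which each map $S\mapsto R_S[x]$ is an $L$-selection at $x$. Soundness and satisfiability refer to these models. We assume that $L$ is *consistent*, that is, that an $L$-model exists.

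If $f$ is an $L$-selection at $x$ on $X$ and $h\colon X\to Y$ is any function, then the *image*

$$S\mapsto h[f(h^{-1}S)]$$

is an $L$-selection at $h(x)$ on $Y$. This is because $h^{-1}$ commutes with Boolean operations, and $h[f(h^{-1}S)]\subseteq T$ iff $f(h^{-1}S)\subseteq h^{-1}T$. Taking $h$ constant shows that there is an $L$-selection at every point of every set.

Fix a finite set $\Theta$ of Boolean formulas that is closed under subformulas and contains a variable. If $\mathcal A$ is a set of formulas, or a family of subsets of $X$, let $\Theta(\mathcal A)$ consist of the results of substituting members of $\mathcal A$ for the variables in members of $\Theta$.

**Definition 16.** A tableau is *$\Theta$-analytic* if its labels are in $\Theta(\mathrm{Ant})$, and every formula asserted at an index is a member of $\mathrm{Sub}\cup\Theta(\mathrm{Ant})$ or the negation of one.

$L$ is *$r$-local for $\Theta$* if the following holds whenever $X$ is finite, $x\in X$, $X\in\mathcal A\subseteq\wp(X)$, and $g\colon\Theta(\mathcal A)\to\wp(X)$. If every restriction of $g$ to at most $r$ sets extends to an $L$-selection at $x$ on $X$, then so does the restriction of $g$ to $\mathcal A$.

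For $\Theta=\{p\}$, the $\Theta$-analytic tableaux are just the analytic ones. The tableaux of Theorem 7 are $\{p,q,p\lor q\}$-analytic.

**Theorem 17.** *For a consistent set $L$ of flat axioms, the following are equivalent.*

1. *There is a finite sound calculus, which may contain cut, in which every finite unsatisfiable set has a closed $\Theta$-analytic tableau.*
2. *There is such a calculus of bounded rank, not necessarily finite.*
3. *$L$ is $r$-local for $\Theta$, for some $r$.*

*Proof.* Clearly 1 implies 2.

*2 implies 3.* Let $r$ bound the ranks. Let $X,x,\mathcal A,g$ be as in Definition 16, with all restrictions of $g$ to at most $r$ sets extendable.

Choose mutually exclusive and jointly exhaustive Boolean formulas $e_y$, for $y\in X$, and a valuation in $X$ under which $e_y$ is true exactly at $y$. Put $e_S=\bigvee_{y\in S}e_y$, with $e_\emptyset=\bot$, and let

$$\Delta=\{e_x\}\cup\{[e_S]e_{g(S)}\mid S\in\mathcal A\}\cup\{\neg[e_S]\neg e_y\mid S\in\mathcal A,\ y\in g(S)\}.$$

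Define a full model $M$ on $X$ with this valuation. At $x$ use any total extension of $g$, and at the other worlds use $L$-selections. Then $\Delta$ is true at $x$.

All antecedents of a $\Theta$-analytic tableau for $\Delta$ denote members of $\Theta(\mathcal A)$. By Lemma 9, no such tableau is closed. So $\Delta$ is true at a world $u$ of some $L$-model. Send each world of that model to the unique $y$ such that $e_y$ is true there. The image of the selection at $u$ is an $L$-selection at $x$ that agrees with $g$ on $\mathcal A$.

*3 implies 1.* We may assume $r\ge2$. A *diagram* consists of a finite set $Y$, a point $y_0\in Y$, and subsets $S_1,T_1,\dots,S_r,T_r$ of $Y$. It is *good* if some $L$-selection at $y_0$ on $Y$ sends each $S_a$ to $T_a$, and *bad* otherwise.

The *colour* of $y\in Y$ records the sets $I_y=\{a\mid y\in S_a\}$ and $J_y=\{a\mid y\in T_a\}$, and whether $y=y_0$. A *reduct* of a diagram results from deleting points without losing any colour. A bad diagram is *minimal* if no proper reduct of it is bad. Every bad diagram has a minimal bad reduct.

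Up to isomorphism, a diagram is determined by the number of points of each colour. For a fixed set of occurring colours, the vectors of these numbers for minimal bad diagrams form an antichain in the componentwise order. By Dickson's lemma, antichains in $\mathbb N^m$ are finite. So there are only finitely many minimal bad diagrams up to isomorphism.

We associate finitely many rules with each of them. Take indices $j_y$ for $y\in Y$, and put $i=j_{y_0}$. For $I,J\subseteq\{1,\dots,r\}$, let $D(l;I,J)$ be the list consisting of

$$l:p_a\ \ (a\in I),\qquad l:\neg p_a\ \ (a\notin I),\qquad i\,p_a\,l\ \ (a\in J).$$

For each two-element subset of $Y$, choose an ordering $(y,y')$ of it. Also choose a test $E_{yy'}(l)$ of the form $l:q$ or $i\,q\,l$, with a fresh variable $q$. Each way of making these choices gives a rule. Its premises are the members of all the lists $D(j_y;I_y,J_y)$, and all the $E_{yy'}(j_y)$. Its alternatives are $i:\bot$ and the following:

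- (A) $E_{yy'}(j_{y'})$, for each chosen pair $(y,y')$;
- (B) $i\,p_a\,j_y$, for each $a$ and each $y\notin T_a$;
- (C) $D(l;I,J)$ with $l$ new, for each $(I,J)$ such that no $y\in Y$ has $I_y=I$ and $J_y\supseteq J$.

These rules are sound. Suppose that the premises of an instance, with $\varphi_a$ in place of $p_a$, hold in an $L$-model under the assignment $j_y\mapsto u_y$, and that no alternative can be satisfied. Since (A) fails, the $u_y$ are distinct. Put $h(u_y)=y$. For any other world $u$, let

$$I=\{a\mid u\in[\![\varphi_a]\!]\},\qquad J=\{a\mid u\in R_{[\![\varphi_a]\!]}[u_{y_0}]\}.$$

Since (C) fails, we can choose $h(u)\in Y$ with $I_{h(u)}=I$ and $J_{h(u)}\supseteq J$. Then $h^{-1}S_a=[\![\varphi_a]\!]$. By the premises, the failure of (B), and the choice of $h$, we also have $h[R_{[\![\varphi_a]\!]}[u_{y_0}]]=T_a$. So the image of the selection at $u_{y_0}$ shows that the diagram is good, a contradiction.

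Our calculus consists of these rules, Priest's rules, and cut. Suppose a finite set $\Delta$ has no closed $\Theta$-analytic tableau. Apply all $\Theta$-analytic instances fairly. By König's lemma there is an open branch $\Gamma$, possibly infinite, that contains an alternative of every such instance applicable to it, for some choice of the new indices.

Put $\Phi=\mathrm{Sub}\cup\Theta(\mathrm{Ant})$. The *type* of an index $j$ is $t(j)=\{\theta\in\Phi\mid j:\theta\in\Gamma\}$. By cut and openness, for $\theta\in\Phi$ we have $j:\neg\theta\in\Gamma$ iff $\theta\notin t(j)$. Types therefore respect the Boolean connectives. Let $U$ be the finite set of types, and let $|\theta|=\{\tau\in U\mid\theta\in\tau\}$.

Fix an index $i$. Call $j$ and $j'$ *equivalent* if they have the same type and, for all $\varphi$, $i\,\varphi\,j\in\Gamma$ iff $i\,\varphi\,j'\in\Gamma$. There are finitely many equivalence classes. Let $X$ be a set of representatives containing $i$. For $\varphi\in\Theta(\mathrm{Ant})$, put

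$$S_\varphi=\{j\in X\mid\varphi\in t(j)\},\qquad T_\varphi=\{j\in X\mid i\,\varphi\,j\in\Gamma\}.$$

We claim that for any $\varphi_1,\dots,\varphi_r\in\Theta(\mathrm{Ant})$, the diagram on $X$ with point $i$ and subsets $S_{\varphi_a},T_{\varphi_a}$ is good. Otherwise it has a minimal bad reduct $Y$. Distinct members of $Y$ are inequivalent. So we can choose and instantiate the tests so that all premises of a rule for $Y$ are on $\Gamma$, and no alternative (A) is. This instance is $\Theta$-analytic.

No alternative (B) is on $\Gamma$, by the definition of $T_\varphi$. If some $D(l;I,J)$ from (C) were on $\Gamma$, the representative of $l$ would have the colour of some $y\in Y$. This $y$ would have $I_y=I$ and $J_y\supseteq J$, which is excluded. Finally, $i:\bot\notin\Gamma$. So no alternative is on $\Gamma$, and this contradiction proves the claim.

Since $r\geq2$, the claim shows that $g(S_\varphi)=T_\varphi$ is well defined. Its domain is $\Theta(\mathcal A)$, where $\mathcal A=\{S_\varphi\mid\varphi\in\mathrm{Ant}\}$ contains $X=S_\top$. By the claim and locality, some $L$-selection at $i$ on $X$ sends $S_\varphi$ to $T_\varphi$ for every $\varphi\in\mathrm{Ant}$. Its image under $t$ is an $L$-selection at $t(i)$ on $U$, which sends

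$$|\varphi|\ \text{ to }\ \{t(j)\mid i\,\varphi\,j\in\Gamma\}\qquad(\varphi\in\mathrm{Ant}).$$

Choose one index $i$ of each type, use the corresponding selections, and put $V(p)=|p|$. This is an $L$-model. By induction, $[\![\theta]\!]=|\theta|$ for all $\theta\in\mathrm{Sub}$. In the case of a conditional, the two inclusions follow from the last display and the closure of $\Gamma$ under $\Box$ and $\neg\Box$. Hence $\Delta$ is true at $t(1)$. ∎

**Corollary 18.** *Let $L$ be a consistent, possibly infinite, set of flat axioms, in each of which all conditionals have the same antecedent. Then $L$ has a finite sound calculus, with cut, in which every finite unsatisfiable set has a closed analytic tableau.*

*Proof.* For such $L$, being an $L$-selection is a conjunction of separate conditions on the pairs $(S,f(S))$. If each value of $g$ is extendable on its own, we can fill in the missing values from any $L$-selection at $x$ on $X$. So $L$ is 1-local for $\{p\}$. ∎

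This covers, for example, **CK** with any combination of identity, conditional modus ponens, conjunctive sufficiency and conditional excluded middle.

## 7 Conclusion

Priest's language supports cut-free, terminating tableaux for **VC** and its neighbours, but no finite analytic ones. For **V**, **VW**, **VC** and **VCS**, the least width at which a finite sound calculus can be complete is exactly 2. For **SS**, the least such width grows linearly with the input in the worst case. Simple first-order conditions on the accessibility relations thus need not give rise to analytic calculi, nor even to calculi of bounded width. For flat logics, what decides the matter is whether the extendability of partial selection functions can be tested locally.

We do not know whether some finitely axiomatized flat logic has a finite least width greater than 2, or whether locality is decidable from the axioms. Logics with iterated axioms, such as Lewis's uniformity and absoluteness, lie outside the scope of Theorem 17.

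## Appendix

### Derivations of the new rules in Zach's calculus

In the applications made in Theorem 7, $\varphi,\psi,\chi\in\mathrm{Ant}$ and $\theta$ is a signed subformula. We use two derived steps.

- *Disjunction.* From $j:\varphi$, $j:\psi$ or $j:\psi\lor\varphi$, obtain $j:\varphi\lor\psi$ by a cut on $\varphi\lor\psi$. The negative branch closes propositionally.
- *Transfer.* From $i\,\alpha\,j$, $j:\beta$, $i\,\beta\,k$ and $k:\alpha$, obtain $i\,\beta\,j$. First R5 gives $i\,(\alpha\land\beta)\,j$. Then ea gives $i\,(\beta\land\alpha)\,j$, its first two alternatives closing propositionally. Finally R6 gives $i\,\beta\,j$.

The rules of Table 3 are derived as follows.

1. **ex.** Cut on $\psi$ at $j$, and apply R2 on the positive branch.

2. **$\Box_\lor$.** Cut on $\psi$ at $j$. On the positive branch, R2 gives $i\,\psi\,k$. R1 and Disjunction give $k:\varphi\lor\psi$. Transfer gives $i\,\psi\,j$, and $\Box$ gives $j:\theta$.

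3. **cmp and tr.** For cmp, let $\alpha=\varphi$ and cut on $\varphi$ at $k$. For tr, let $\alpha=\varphi\lor\chi$ and cut on $\chi$ at $k$. The negative branch is the first alternative of the rule. On the positive branch we have $i\,\alpha\,j$ and, using Disjunction if necessary, $k:\alpha$.

   Put $\beta=\varphi\lor\psi$. R1 and Disjunction give $j:\beta$ and $k:\beta$. R2 gives $i\,\beta\,l$. R1 and the rule for $\lor$ split the branch into $l:\varphi$ and $l:\psi$. In the first case, Transfer from $i\,\varphi\,j$ gives $i\,\beta\,j$. In the second, Transfer from $i\,\psi\,k$ gives $i\,\beta\,k$, and then Transfer from $i\,\alpha\,j$ gives $i\,\beta\,j$.

4. **cen.** A cut on $\top$ gives $j:\top$. R4, R1 and Disjunction give $i\,\top\,i$ and $i:\varphi\lor\top$. Transfer gives $i\,\top\,j$.

   If $\theta=\neg\theta'$ with $\theta'\in\mathrm{Sub}$, cut on $\theta'$ at $i$. R3 closes the positive branch, leaving $i:\theta$. Otherwise $\theta\in\mathrm{Sub}$, and we cut on $\theta$ at $i$. On the negative branch, cut on $\neg\theta$ at $j$. The branch with $j:\neg\theta$ is closed, and R3 closes the branch with $j:\neg\neg\theta$. Again $i:\theta$ remains.

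5. **st.** R1 and Disjunction give $j:\psi\lor\varphi$ and $k:\varphi\lor\psi$. Transfer gives $i\,(\psi\lor\varphi)\,j$, and cem gives $k:\theta$.
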